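# A Short Convergence Proof for the Push-Sum Dual Gradient Algorithm in Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short proof of the convergence theorem of Jin, Li, Yan, and Cao for the push-sum dual gradient (PSDG) algorithm. The setting is theirs: a feasible predictive control problem with strictly convex quadratic costs, polytopic local constraints and linear global constraints, a B-strongly connected sequence of directed graphs, and step sizes that are square summable but not summable. The inputs converge to the optimal inputs, and all local multipliers converge to one optimal multiplier, even if there are several. Agreement and optimality both follow from a single energy inequality, so no mixing estimate or perturbed consensus lemma is needed. The step sizes must be nonnegative but need not be monotone. The only result quoted is strong duality under linear constraints.**

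***Index Terms*—Distributed model predictive control (DMPC), dual decomposition, energy inequality, push-sum, time-varying directed graphs.**

## I. Introduction

Model predictive control (MPC) solves a constrained optimization problem at every sampling instant. In distributed MPC (DMPC), subsystems that share constraints must do this by exchanging messages with their neighbors. Sequential schemes [1] let them optimize in turn, while dual decomposition [2] reaches the global optimum over a fixed bidirectional network. For time-varying directed networks, Jin, Li, Yan, and Cao [3] combined projected dual ascent with the push-sum protocol [4]. Their main convergence result, [3, Th. 1], is the subject of this note.

The usual analysis of such methods is that of Nedić and Olshevsky [5]. It shows that products of the communication matrices mix geometrically, deduces a convolution bound for perturbed push-sum, proves that the disagreement weighted by the step sizes is summable, and then studies the network average. Gu *et al.* [6] use this route for coupling equality constraints, where no projection is needed. Lin and Liu [7] identify the normalized push-sum weights as an absolute probability sequence and obtain sharper rates, still using geometric mixing. The proof in [3] imports the consensus estimates of [5] as its Lemma 2 and then argues coordinate by coordinate (see Remark 3).

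Two difficulties account for this machinery: 1) the network is unbalanced, and the projection destroys the linear recursion for the network average; 2) the gradients are evaluated at different points, so the disagreement between subsystems must be controlled.

For the first, we treat averaging, ascent, and projection as one step and never form the network average. The inequality that characterizes the projection gives an energy balance in which every communication link dissipates energy.

For the second, we bound the disagreement by the triangle inequality along a chain of links. The resulting error is linear in the differences across links, whereas the dissipation is quadratic in them. One application of the Cauchy–Schwarz inequality then replaces the first three stages of the usual analysis.

The ingredients have precedents. Weighted quadratic energies and their dissipation were used for consensus problems by Touri [8] and by Nedić and Liu [9], and our weights are those of [7]. Pang [10] gives a monotone potential for a different algorithm of push-sum type. Margellos *et al.* [11] absorb cross terms into squared displacements for a proximal method with doubly stochastic weights, together with a mixing estimate. Step 1 below is a form of the proximal three-point inequality [12], and Step 3 is the standard quasi-Fejér argument [13]. The contribution is to combine these so that no separate consensus theorem is required. We know of no earlier proof of the theorem that does so.

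Section II sets up the problem, and Section III states and proves the theorem. Section IV records a consequence for the stopping criteria, and Section V concludes.

Notation: $\mathbb Z^M=\{1,\dots,M\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|x\|_Q^2=\langle x,Qx\rangle$. Vector inequalities and the positive part $[\cdot]^+$ are componentwise. The all-ones vector in $\mathbb R^p$ is $\mathbf 1_p$.

## II. Problem Formulation and Preliminaries

### A. System Description

The model and the numbering of the assumptions follow [3]. There are $M$ subsystems
$$x^i(t+1)=A^ix^i(t)+B^iu^i(t),\qquad i\in\mathbb Z^M,$$
with local constraints $x^i\in\mathcal X^i$, $u^i\in\mathcal U^i$ and global constraints $\sum_i(\Psi_x^ix^i+\Psi_u^iu^i)\le\mathbf 1_p$.

*Assumption 1:* Each pair $(A^i,B^i)$ is controllable, and each subsystem knows its own state.

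*Assumption 2:* The sets $\mathcal X^i$ and $\mathcal U^i$ are compact polytopes with the origin as an interior point.

At iteration $k\ge0$, the network is a directed graph on $\mathbb Z^M$ with edge set $\mathcal E(k)$. Every node also sends to itself. Let $d^{j,k}\in\mathbb Z^M$ be the out-degree of $j$, counting $j$ itself. We write $j\to_k i$, and call this a *link*, if $j=i$ or $(j,i)\in\mathcal E(k-1)$. These are the links used to compute iterate $k$.

*Assumption 3:* There is an integer $B\ge1$ such that, for every $t\ge1$, the union of the graphs in the block $tB,\dots,(t+1)B-1$ is strongly connected.

### B. Optimization Problem

Fix the current states $x^i$ and a horizon $N$. An input sequence $\boldsymbol u^i=(u^i(0),\dots,u^i(N-1))$ determines predicted states $x_p^i(0)=x^i,\dots,x_p^i(N)$, which are affine in $\boldsymbol u^i$. Its cost is
$$J^i(\boldsymbol u^i)=\sum_{l=0}^{N-1}\left(\|x_p^i(l)\|_{Q^i}^2+\|u^i(l)\|_{R^i}^2\right)+\|x_p^i(N)\|_{P^i}^2,$$
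where $Q^i,R^i,P^i$ are positive definite. Thus $J^i$ is strictly convex.

Let $\mathcal U_p^i$ be the set of sequences with $x_p^i(l)\in\mathcal X^i$ and $u^i(l)\in\mathcal U^i$ for $l<N$, and with $x_p^i(N)$ in a closed terminal polytope $\mathcal X_t^i$. It is a compact polytope.

Let $f^i(\boldsymbol u^i)$ stack the vectors $\Psi_x^ix_p^i(l)+\Psi_u^iu^i(l)$ for $0\le l<N$. For a tightening parameter $\epsilon>0$, let $b(\epsilon)$ stack the vectors $(1-(l+1)M\epsilon)\mathbf 1_p$. With the affine maps $h^i:=f^i-b(\epsilon)/M$, the MPC problem is
$$\textbf{Problem 1:}\quad \min_{\boldsymbol u^i\in\mathcal U_p^i,\ i\in\mathbb Z^M}\ \sum_i J^i(\boldsymbol u^i)\quad\text{subject to}\quad\sum_i h^i(\boldsymbol u^i)\le0 .$$

*Assumption 4:* Problem 1 is feasible at the initial state.

This is called the Slater condition in [3], but the inequality there is not strict, and we do not need it to be. At any feasible state, Problem 1 has a unique solution $(\boldsymbol u^{i*})_i$. Denote its value by $J^*$.

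### C. Dual Form

Define
$$\mathcal L^i(\boldsymbol u,\lambda)=J^i(\boldsymbol u)+\langle\lambda,h^i(\boldsymbol u)\rangle,\qquad g^i(\lambda)=\min_{\boldsymbol u\in\mathcal U_p^i}\mathcal L^i(\boldsymbol u,\lambda).$$
The minimizer is unique by strict convexity. The dual problem is
$$\textbf{Problem 2:}\quad g^*=\max_{\lambda\ge0}\ g(\lambda),\qquad g:=\sum_i g^i .$$

We use the following textbook fact [14, Sec. 5.2]. If a convex function on $\mathbb R^n$ is minimized over a polyhedron subject to affine inequalities, and the optimal value is finite, then the dual maximum is attained and equals that value. At a feasible state, Problem 2 therefore has a solution, and $g^*=J^*$.

Choose $b_g$ with $\|h^i\|\le b_g$ on $\mathcal U_p^i$ for all $i$. As a minimum of $b_g$-Lipschitz functions, $g^i$ is $b_g$-Lipschitz. Moreover, if $\boldsymbol u$ attains $g^i(\lambda)$, then for every $\mu$,
$$\langle h^i(\boldsymbol u),\lambda-\mu\rangle=\mathcal L^i(\boldsymbol u,\lambda)-\mathcal L^i(\boldsymbol u,\mu)\le g^i(\lambda)-g^i(\mu).\tag{1}$$

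## III. PSDG Algorithm

### A. Algorithm Description

The algorithm of [3] starts from $z^{i,0}=0$ and $y^{i,0}=1$. For $k\ge1$, subsystem $i$ computes
$$\omega^{i,k}=\sum_{j\to_k i}\frac{z^{j,k-1}}{d^{j,k-1}},\qquad y^{i,k}=\sum_{j\to_k i}\frac{y^{j,k-1}}{d^{j,k-1}},\qquad\lambda^{i,k}=\frac{\omega^{i,k}}{y^{i,k}},\tag{2}$$
$$\boldsymbol u^{i,k}=\arg\min_{\boldsymbol u\in\mathcal U_p^i}\mathcal L^i(\boldsymbol u,\lambda^{i,k}),\tag{3}$$
$$z^{i,k}=\left[\omega^{i,k}+M\alpha_k\,h^i(\boldsymbol u^{i,k})\right]^+.\tag{4}$$
Each node divides its weight $y$ among its out-neighbors, so $\sum_i y^{i,k}=M$ for all $k$.

### B. Convergence Results

*Assumption 5:* The step sizes are nonincreasing, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$. In particular, they are nonnegative.

**Theorem 1:** *Let Assumptions 1–5 hold, and take any state at which Problem 1 is feasible. Then there is an optimal solution $\lambda^*$ of Problem 2 such that*
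$$\lambda^{i,k}\to\lambda^*\quad\text{and}\quad\boldsymbol u^{i,k}\to\boldsymbol u^{i*}\qquad\text{for every }i\in\mathbb Z^M.$$
*This remains true if "nonincreasing" in Assumption 5 is weakened to "nonnegative."*

*Remark 1:* In [3], $\lambda^*$ is introduced as an optimal dual variable. If it is unique, it is the limit above. Otherwise the statement can only mean *some* optimal multiplier, since a sequence has at most one limit. Theorem 1 covers both cases.

All that we need about the network is the following standard counting fact (cf. [5]). Put
$$T=MB,\qquad\delta=M^{-T-1},\qquad w^{j,k}=y^{j,k}/d^{j,k}.$$

**Lemma 1:** *Under Assumption 3:*

a) *For all $k\ge T$ and all nodes $j,i$, there is a chain of $T$ links $j\to_{k-T+1}\cdots\to_k i$.*

b) *For all $k\ge0$ and all $i$, we have $y^{i,k}\ge w^{i,k}\ge\delta$.*

*Proof:* a) The set of nodes reached from $j$ never shrinks, because nodes send to themselves. Until it contains every node, it grows during each block of Assumption 3, since some edge of that block leaves it. The indices $k-T,\dots,k-1$ contain at least $M-1$ such blocks.

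b) By (2), $y^{i,t}\ge y^{j,t-1}/M$ whenever $j\to_t i$. For $k\ge T$, follow a chain to $i$ from a node with $y^{j,k-T}\ge1$, which exists because the weights sum to $M$. For $k<T$, follow the links from $i$ to itself, starting at $y^{i,0}=1$. In both cases $y^{i,k}\ge M^{-T}$, and $1\le d^{i,k}\le M$ gives the claim. ■

### C. Proof of Theorem 1

*Proof:* Let $v^{i,k}=z^{i,k}/y^{i,k}\ge0$. Define the energy and the largest difference across a link by
$$V_k(\mu)=\sum_i y^{i,k}\|v^{i,k}-\mu\|^2,\qquad e_k=\max_{j\to_k i}\|v^{i,k}-v^{j,k-1}\|,$$
where the maximum is over all links used for iterate $k$. For $k\ge T$, put
$$r_k=e_{k-T+1}+\dots+e_k,\qquad q_k=v^{1,k-T}.$$
In this notation, (2) reads
$$y^{i,k}=\sum_{j\to_k i}w^{j,k-1},\qquad\omega^{i,k}=\sum_{j\to_k i}w^{j,k-1}v^{j,k-1}.\tag{5}$$
Hence $\lambda^{i,k}$ is a convex combination of the $v^{j,k-1}$ with $j\to_k i$. This gives the first bound below. The second is the triangle inequality along a chain from node $1$ to node $i$:
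$$\|v^{i,k}-\lambda^{i,k}\|\le r_k,\qquad\|v^{i,k}-q_k\|\le r_k.\tag{6}$$

*Step 1: The energy inequality.* Let $\mu$ be any solution of Problem 2, and let $k\ge T$. For every vector $\xi$, the vector $[\xi]^+-\xi$ is nonnegative and orthogonal to $[\xi]^+$. Since $\mu\ge0$, (4) therefore gives
$$\langle z^{i,k}-\omega^{i,k},\,v^{i,k}-\mu\rangle\le M\alpha_k\langle h^i(\boldsymbol u^{i,k}),\,v^{i,k}-\mu\rangle.\tag{7}$$

By (5), $z^{i,k}-\omega^{i,k}=\sum_{j\to_k i}w^{j,k-1}(v^{i,k}-v^{j,k-1})$. By the law of cosines, twice the left side of (7) equals
$$\sum_{j\to_k i}w^{j,k-1}\left(\|v^{i,k}-\mu\|^2-\|v^{j,k-1}-\mu\|^2+\|v^{i,k}-v^{j,k-1}\|^2\right).$$
The weights entering $i$ total $y^{i,k}$, those leaving $j$ total $y^{j,k-1}$, and each is at least $\delta$. The sum of this expression over $i$ is thus at least $V_k(\mu)-V_{k-1}(\mu)+\delta e_k^2$.

On the right side of (7), we use (1), (6), and the Lipschitz bound:
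$$\langle h^i(\boldsymbol u^{i,k}),v^{i,k}-\mu\rangle\le b_gr_k+g^i(\lambda^{i,k})-g^i(\mu)\le3b_gr_k+g^i(q_k)-g^i(\mu).$$
Doubling (7) and summing over $i$ now yields, with $C=6M^2b_g$,
$$\boxed{V_k(\mu)-V_{k-1}(\mu)+\delta e_k^2+2M\alpha_k\big(g^*-g(q_k)\big)\le C\alpha_kr_k.}\tag{8}$$
Here $g^*-g(q_k)\ge0$, because $q_k\ge0$.

*Step 2: Summation.* Let $S_n=(\sum_{k=1}^ne_k^2)^{1/2}$ and $a=(\sum_{k\ge1}\alpha_k^2)^{1/2}$. The Cauchy–Schwarz inequality, applied to each of the $T$ terms of $r_k$, gives
$$\sum_{k=T}^n\alpha_kr_k\le TaS_n.\tag{9}$$
Summing (8) from $T$ to $n$, we obtain
$$V_n(\mu)+\delta S_n^2+2M\sum_{k=T}^n\alpha_k\big(g^*-g(q_k)\big)\le C_0+CTaS_n,\tag{10}$$
where $C_0=V_{T-1}(\mu)+\delta S_{T-1}^2$ does not depend on $n$.

The three terms on the left are nonnegative. In particular $\delta S_n^2\le C_0+CTaS_n$, so $S_n$ is bounded, and hence so are all three terms. It follows that
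$$r_k\to0,\qquad\sum_k\alpha_kr_k<\infty,\qquad\sum_k\alpha_k\big(g^*-g(q_k)\big)<\infty.\tag{11}$$
Also, $(q_k)$ is bounded, because $V_n(\mu)$ is bounded and $y^{1,n}\ge\delta$.

*Step 3: Dual convergence.* Since $\sum_k\alpha_k=\infty$, (11) forces $g(q_m)\to g^*$ along a subsequence. Passing to a further subsequence, we may assume $q_m\to\lambda^*\ge0$. By continuity, $\lambda^*$ solves Problem 2, so (8) holds with $\mu=\lambda^*$. Summing it and using (6) gives
$$\sup_{n\ge m}V_n(\lambda^*)\le V_m(\lambda^*)+C\sum_{k>m}\alpha_kr_k\le M\big(r_m+\|q_m-\lambda^*\|\big)^2+C\sum_{k>m}\alpha_kr_k.$$
By (11), the right side tends to zero along the subsequence. Thus $V_n(\lambda^*)\to0$ along the whole sequence. Since $y^{i,n}\ge\delta$, we get $v^{i,n}\to\lambda^*$, and then $\lambda^{i,n}\to\lambda^*$ by (6).

*Step 4: Primal convergence.* Feasibility of $(\boldsymbol u^{i*})_i$ and $\lambda^*\ge0$ give
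$$\sum_i\mathcal L^i(\boldsymbol u^{i*},\lambda^*)\le J^*=g^*=\sum_ig^i(\lambda^*).$$
Hence each $\boldsymbol u^{i*}$ is the unique minimizer of $\mathcal L^i(\cdot,\lambda^*)$ on $\mathcal U_p^i$. Passing to the limit in $\mathcal L^i(\boldsymbol u^{i,k},\lambda^{i,k})=g^i(\lambda^{i,k})$ shows that every cluster point of $(\boldsymbol u^{i,k})_k$ is that minimizer. As $\mathcal U_p^i$ is compact, $\boldsymbol u^{i,k}\to\boldsymbol u^{i*}$. ■

*Remark 2:* The simplification comes from keeping the term $\delta e_k^2$ in (8). Estimating the averaging step by Jensen's inequality would discard this term, and the summability of $\alpha_kr_k$ would then need a separate consensus theorem. The proof also makes no distinction between active and inactive constraints, and it never uses monotonicity of the step sizes.

*Remark 3:* We do not reuse the coordinatewise argument of [3]. Inequality (16) there takes the gradient of the convex function $-g^i$ to preserve the componentwise order, which convexity alone does not imply. For $\varphi(\lambda)=\frac12(\lambda_1-\lambda_2)^2$, we have $(1,1)\ge(1,0)$, but $\partial_1\varphi(1,1)=0<1=\partial_1\varphi(1,0)$. The proof above needs no such property.

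## IV. Algorithm Implementation

In [3], the convergence theorem is used to show that the iteration can be stopped after finitely many steps. The two global stopping criteria, (21) and (23) of [3], follow directly. Put $\bar z^k=\frac1M\sum_iz^{i,k}$.

**Corollary 1:** *Under the hypotheses of Theorem 1, for every $\sigma>0$ and all sufficiently large $k$,*
$$\sum_ih^i(\boldsymbol u^{i,k})\le\epsilon M\mathbf 1_{pN},$$
$$\sum_i\left(J^i(\boldsymbol u^{i,k})-g^i(\lambda^{i,k})+b_g\|\bar z^{k-1}-\lambda^{i,k}\|\right)\le\sigma.$$

*Proof:* The first left side tends to $\sum_ih^i(\boldsymbol u^{i*})\le0$. The vector $\bar z^k$ is a convex combination of the $v^{i,k}$, so it tends to $\lambda^*$. The second left side therefore tends to $J^*-g^*=0$. ■

Recursive feasibility and closed-loop stability [3, Th. 2] are separate questions and are not treated here.

## V. Conclusion

Under the assumptions of [3], primal and dual convergence of the PSDG algorithm follows from the energy inequality (8). The dissipation across links absorbs the error caused by disagreement, so the network enters only through a counting lemma. The proof allows nonunique multipliers and nonnegative step sizes that are not monotone.
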